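\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Gao--Jiang--Lu Threshold Result on Covenant Accounting Adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao, Jiang and Lu (April 2026) study a borrower who may privately discover a continuous, symmetrically distributed error in a covenant's accounting rule. Their main result is that he corrects every false-alarm error, but corrects undue optimism only below a threshold. We give a short, self-contained proof under their assumptions. The lender's profit from silence is strictly increasing in the price she charges for it, and the result follows from the sign of this profit at two points. The proof also shows that the threshold is unique and interior at every renegotiation cost that the model admits, which they establish for small costs. Their over-investment result for interior effort follows in a few lines.
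\end{abstract}

\noindent Key words: covenant accounting; voluntary disclosure; incomplete contracting

\section{Introduction}

Loan agreements often rewrite GAAP before using it to test a covenant. Some expenses are added back and some gains are removed, and the list differs from one contract to the next (\citealp{leftwich,li,dyreng}). A borrower who notices a flaw in the standard rule need not mention it, however. Which flaws will he bring to the table, given that the lender prices his silence?

\citet{gjl}, henceforth GJL, answer this question in a model where the error in the rule has a symmetric density on $[-1,1]$. Positive errors are false alarms, which hand control of good projects to the lender. Negative errors are undue optimism, which leaves bad projects with the manager. GJL assume that restructuring a good project wastes more than continuing a bad one, and that the loan exceeds the salvage value. Their main result (their Propositions 1 and 2) is that an informed manager discloses exactly the errors above a negative threshold, which solves an explicit equation.

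Their proof has four stages. It first derives the threshold form from the manager's payoffs. It next signs the threshold, by comparing a truncated mean with an unconditional mean to rank two face values. It then substitutes the lender's posterior into the marginal type's indifference condition. Finally, it differentiates the resulting equation and argues by continuity from costless renegotiation, which gives existence and uniqueness of a root when renegotiation is cheap.

We replace these stages with one observation: \emph{the lender cannot profit from a manager who chooses to withhold.} Such a manager gets at least what disclosure would give him, while the uncorrected error shrinks the joint surplus. A higher price for silence therefore helps the lender in two ways. She collects more from those who remain silent, and those who switch to disclosure were causing her losses. Her profit from silence is thus strictly increasing in its price. It is negative when silence is free, and positive when the price is so high that almost every informed type discloses. The unique break-even price lies in between, and it determines the threshold.

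This argument needs no posterior, no comparison of truncated means, no derivative and no small-cost approximation. It delivers the existence, uniqueness, sign and interiority of the threshold together, for every admissible renegotiation cost. The same profit function gives GJL's other two propositions, on comparative statics and on over-investment when effort is interior. In particular, the four comparative statics that they sign only for the uniform density hold for every density in the model. Only the one for bargaining power retains a bound on the renegotiation cost.

\subsection{Related literature}

The model, the threshold result and its equation are due to GJL, who build on \citet{ab} and \citet{tirole}. So is the distinction between redistributing surplus and saving renegotiation costs, which they use to explain the result and which we use to prove it. Their revision (\citealp{gjlrev}) moves to a two-point error distribution. There they write the manager's payoff as total surplus less the lender's receipts, and obtain a brief argument that false alarms are disclosed: the lender breaks even across two errors, so she must gain on the false alarm. We use the same accounting identity. With a continuum of errors, averaging alone does not show that she gains on \emph{every} false alarm, and it does not locate a threshold in magnitude. Our subject is the continuous model, and all references to GJL's propositions are to the April version.

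The disclosure friction comes from \citet{dye} and \citet{jk}. Without renegotiation costs, our break-even condition is a form of the Jung--Kwon equation, and solving it by monotonicity follows their approach. \citet{adk} characterize the threshold of that model as the minimizer of the nondisclosure belief. \citet{kls} use the shape of this belief to prove uniqueness under a constant cost of concealment. Renegotiation plays a similar role here, although its cost varies with the type. Taking the nondisclosure price as the unknown is also the approach of \citet{bch}, whose general disclosure costs can produce several equilibria. The logic of excessive search goes back to \citet{shavell}. None of these results is invoked below. Our contribution is to reduce GJL's model to a profit function whose monotonicity and sign change can be read off directly.

Section \ref{sec:model} restates the model, and Section \ref{sec:prelim} computes payoffs. Section \ref{sec:main} gives the threshold result and its comparative statics. Section \ref{sec:effort} turns to effort, Section \ref{sec:impl} notes some implications, and Section \ref{sec:concl} concludes. The appendix proves the propositions.

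\section{The model}\label{sec:model}

A manager without wealth borrows $K$ from a competitive lender against a face value $D$. Both are risk neutral. The state $\theta\in\{G,B\}$ takes each value with probability $\frac12$. The project yields $Y$ with probability $\gamma_\theta$, where $0\le\gamma_B<\gamma_G<1$. Otherwise it yields $y\in(0,Y)$ if it was restructured, and nothing if it was continued. Continuation gives the manager a private benefit $X$.

The contract cannot refer to $\theta$. It gives control to the manager after an accounting signal $r=g$, and to the lender after $r=b$. The default accounting rule has an error $x\in[-1,1]$, independent of $\theta$, with
\[
\Pr(r=b\mid G,x)=\max\{x,0\},\qquad \Pr(r=g\mid B,x)=\max\{-x,0\}.
\]
Thus $x>0$ is a \emph{false alarm} and $x<0$ is \emph{undue optimism}. The error has a symmetric density $f$ with support $[-1,1]$ and distribution function $F$.

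Events unfold in the following order.
\begin{itemize}
\item Date 0. The manager privately chooses $p$ at cost $c(p)$. He learns $x$ with probability $p$, whatever its value.
\item Date 1. An informed manager may verifiably disclose $x$. The parties then adopt an error-free rule and a face value $D_1$. If he withholds $x$ or is uninformed, they keep the default rule and the face value is $D_0$.
\item Date 2. Both parties see $r$ and $\theta$. If the party in control prefers the inefficient action, they renegotiate to the efficient one. A fraction $\kappa\in(0,1)$ of the gain is lost, and the manager receives a share $\tau\in[0,1]$ of the rest.
\item Date 3. Cash flows are paid.
\end{itemize}

Given $p\in(0,1)$, a \emph{disclosure equilibrium} consists of $D_0$, $D_1$ and a disclosure rule such that each informed type acts optimally and the lender breaks even both after disclosure and after silence. An indifferent manager withholds. At most one value of $x$ will be indifferent, so another tie-breaking rule, or mixing, would matter only on a null event.

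\subsection{Discussion of model assumptions}

The setting and the equilibrium conditions are those of GJL. Like them, we work with face values in $(y,Y]$ and take $Y$ to be large enough that the upper bound does not bind. The proofs use the symmetry of $f$ only through $E[x]=0$, so they apply to any mean-zero density with support $[-1,1]$.

\section{Preliminary analysis}\label{sec:prelim}

\subsection{The payoffs from silence}

Let $L_G=X-(1-\gamma_G)y$ be the surplus lost by restructuring a good project, and let $L_B=(1-\gamma_B)y-X$ be the surplus lost by continuing a bad one. We maintain GJL's two assumptions.

\begin{assumption}\label{a1}
$L_G>L_B>0$.
\end{assumption}

\begin{assumption}\label{a2}
$K>y$.
\end{assumption}

Note that $X>L_G$ by definition. Since $D>y$, the salvage value goes entirely to the lender, so she prefers restructuring and the manager prefers continuation. An error-free rule therefore leads to the efficient action without renegotiation. With $\bar\gamma=\frac12(\gamma_G+\gamma_B)$, the face value after disclosure solves $\bar\gamma D_1+\frac12(1-\gamma_B)y=K$, and $D_1>y$ by Assumption \ref{a2}.

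We measure payoffs relative to disclosure. Silence changes the face value and the rule. Since $Y$ arrives with probability $\bar\gamma$ whatever action is taken, the first change transfers
\[
s=\bar\gamma(D_0-D_1)
\]
from the manager to the lender. We call $s$ the \emph{price of silence}.

The second change misallocates control with probability $|x|/2$. Before renegotiation, this destroys an expected surplus of
\[
\ell(x)=\tfrac12L_G\max\{x,0\}+\tfrac12L_B\max\{-x,0\}.
\]
Also before renegotiation, misallocated control costs the manager $X$ if $x>0$ and gives him $X$ if $x<0$. In both cases his expected gain is $-Xx/2$. Renegotiation then gives him the fraction $\sigma=\tau(1-\kappa)$ of $\ell(x)$. His rent from the error is therefore
\begin{equation}\label{eq:rent}
\rho(x)=\sigma\ell(x)-\tfrac12Xx .
\end{equation}
This function is strictly decreasing, because $\sigma L_G<X$. The final action is efficient, so the joint surplus falls only by the renegotiation cost $\kappa\ell(x)$. The lender's payoff follows by subtraction, and we have proved the following lemma.

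\begin{lemma}\label{lem}
Under Assumptions \ref{a1} and \ref{a2}, if the error is $x$, silence changes the manager's expected payoff by $\rho(x)-s$ relative to disclosure. It leaves the lender an expected profit of $s-\rho(x)-\kappa\ell(x)$.
\end{lemma}

\subsection{First-best benchmark}

If every discovered error were corrected, effort $p$ would save $p\kappa E[\ell]$ in renegotiation costs. For a differentiable cost $c$, an interior first-best effort thus satisfies
\begin{equation}\label{eq:fb}
c'(p^{FB})=\kappa E[\ell].
\end{equation}

\section{Main results}\label{sec:main}

\subsection{The manager's disclosure threshold}

Define
\begin{equation}\label{eq:const}
C_1=\tfrac12\bigl(X+(\sigma+\kappa)L_B\bigr),\qquad
C_2=\tfrac12\bigl(X+\sigma L_B\bigr),\qquad
C=-(\sigma+\kappa)E[\ell].
\end{equation}
These are GJL's constants of the same names.\footnote{To recover their expressions, substitute $\sigma+\kappa=1-(1-\tau)(1-\kappa)$, $X+L_B=(1-\gamma_B)y$ and $E[\ell]=\frac12(\gamma_G-\gamma_B)y\int_0^1xf(x)\,dx$.} Our first proposition contains their Propositions 1 and 2, along with the existence and uniqueness claims in their appendix.

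\begin{proposition}\label{prop:main}
Under Assumptions \ref{a1} and \ref{a2}, for all $p,\kappa\in(0,1)$ and $\tau\in[0,1]$, there is exactly one disclosure equilibrium. In it $D_0>D_1$, and an informed manager discloses if and only if $x>x^*$, where $-1<x^*<0$. Hence he corrects every false alarm, and corrects undue optimism exactly when its magnitude is below $|x^*|$. The threshold is the only solution in $[-1,0]$ of
\begin{equation}\label{eq:threshold}
pC_1\int_{-1}^{x^*}F(x)\,dx+p(C_2-C_1)x^*F(x^*)+(1-p)(C_2x^*-C)=0 .
\end{equation}
\end{proposition}

Equation \eqref{eq:rent} explains both bounds on $x^*$. For an uninformed manager, the gains and losses of the private benefit cancel on average. What remains for the lender to bear is his bargaining rent and the cost of renegotiation, which total $-C>0$. She cannot recover this amount from managers who withhold, so silence must carry a positive price. Nobody pays a positive price to keep a false alarm or a slight optimism. On the other hand, $-C$ is less than $C_2$, the rent from the most optimistic rule. A price that drove out all withholding would therefore leave her with a profit.

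GJL allow for $x^*=-1$ and suggest that this corner arises when $\kappa$ is large. Proposition \ref{prop:main} shows that it does not arise under Assumption \ref{a1}.

\subsection{Comparative statics}

\begin{proposition}\label{prop:cs}
Fix $f$, treat $p$ as a parameter, and vary one parameter at a time within Assumptions \ref{a1} and \ref{a2}. Then $x^*$ is strictly monotone, in the following directions:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
 & $\gamma_G$ & $\gamma_B$ & $y$ & $X$ & $\kappa$ & $p$ & $\tau$ (if $\kappa\le1-p$)\\ \hline
$x^*$ & $-$ & $+$ & $-$ & $+$ & $-$ & $-$ & $-$\\ \hline
\end{tabular}
\end{center}
\end{proposition}

GJL's Proposition 3 gives these signs for small $\kappa$, and uses a uniform density for $\gamma_B$, $y$, $X$ and $\tau$. The threshold need not be solved for, however. Given $p$ and $f$, it depends only on the ratios $-C/C_2$ and $C_1/C_2$. These compare the lender's losses on uninformed and on withholding managers with the manager's rent. Bargaining power is the only parameter that moves the two ratios in opposite directions.

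\section{The manager's effort choice}\label{sec:effort}

In an equilibrium of the whole game, the lender sets $D_0$ according to a conjectured effort $p^*$, and $p^*$ is optimal for the manager given $D_0$. The next result is GJL's Proposition 4. As they do, we assume that effort is interior.

\begin{proposition}\label{prop:effort}
Let Assumptions \ref{a1} and \ref{a2} hold, let $c$ be convex and differentiable, and let $p^{FB}\in(0,1)$. Every equilibrium effort $p^*\in(0,1)$ satisfies $p^*>p^{FB}$.
\end{proposition}

Discovery brings the manager two private benefits on top of its social value. He escapes the markup that the lender earns on uninformed borrowers, and he gains the option to hide a large undue-optimism error.

\section{Empirical implications}\label{sec:impl}

In the model, a contract corrects a false alarm with probability $p/2$ and undue optimism with probability $p(\frac12-F(x^*))$. By Proposition \ref{prop:main}, the second is positive and strictly smaller than the first. GJL's predicted asymmetry therefore does not require cheap renegotiation. Likewise, at a given discovery probability, a test of the signs in Proposition \ref{prop:cs} need not presume that errors are uniform.

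\section{Conclusion}\label{sec:concl}

In GJL's continuous model, a manager who prefers silence is one on whom the lender makes no profit. This makes her profit from silence monotone in its price, and two evaluations then give the threshold result at every admissible renegotiation cost. The comparative statics and the over-investment result follow from the same break-even condition.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:main}}

\subsubsection{Step 1: Write down the lender's profit}

By Lemma \ref{lem}, an informed manager facing the price $s$ withholds if and only if $\rho(x)\ge s$. Since $E[x]=0$, equation \eqref{eq:rent} gives $E[\rho+\kappa\ell]=-C$. The lender's expected profit on the event of silence is thus
\begin{equation}\label{eq:profit}
\Pi(s)=(1-p)(s+C)-p\,E\bigl[(\rho-s+\kappa\ell)\,\mathbf 1\{\rho\ge s\}\bigr].
\end{equation}
Silence has probability at least $1-p>0$, so the disclosure equilibria correspond exactly to the zeros of $\Pi$.

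\subsubsection{Step 2: Locate its only zero}

For each $x$, the expression inside the expectation is nonnegative and nonincreasing in $s$. Hence $\Pi$ is strictly increasing. It is continuous by bounded convergence, because $\Pr(\rho=s)=0$ for every $s$.

We have $0<\sigma+\kappa\le1$, and $0<\ell(x)<X/2$ for $x\ne0$ because $0<L_B<L_G<X$. Therefore $0<-C<X/2\le C_2$. Since $\rho<\rho(-1)=C_2$ almost surely,
\[
\Pi(0)\le(1-p)C<0<(1-p)(C_2+C)=\Pi(C_2).
\]
So $\Pi$ has exactly one zero $s^*$, and $0<s^*<C_2$. In particular, $D_0>D_1>y$. The function $\rho$ is strictly decreasing and equals $-C_2x$ on $[-1,0]$. The manager therefore discloses if and only if $x>x^*$, where $x^*=-s^*/C_2\in(-1,0)$.

\subsubsection{Step 3: Read off the equation}

Let $t\in[-1,0]$ and $s=-C_2t$. The withholding types are $x\le t$, and for them
\[
\rho(x)-s+\kappa\ell(x)=C_2t-C_1x=C_1(t-x)+(C_2-C_1)t .
\]
Since $\int_{-1}^t(t-x)f(x)\,dx=\int_{-1}^tF(x)\,dx$, the left side of \eqref{eq:threshold} evaluated at $t$ equals $-\Pi(-C_2t)$. It vanishes exactly at $t=x^*$. \hfill$\square$

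\subsection{Proof of Proposition \ref{prop:cs}}

Let $m=\int_0^1xf(x)\,dx=\int_{-1}^0|x|f(x)\,dx$, and put
\[
\alpha=\frac{-C}{C_2}=\frac{m(\sigma+\kappa)(L_G+L_B)}{X+\sigma L_B},\qquad
\beta=\frac{C_1}{C_2}=1+\frac{\kappa L_B}{X+\sigma L_B}.
\]
For $z\in[0,1]$, equation \eqref{eq:profit} gives
\begin{equation}\label{eq:scaled}
\frac{\Pi(C_2z)}{C_2}=(1-p)(z-\alpha)-p\int_{-1}^{-z}(\beta|x|-z)f(x)\,dx .
\end{equation}
This is strictly increasing in $z$ and vanishes at $z=|x^*|$. Hold $z$ at that value. A parameter change that lowers \eqref{eq:scaled} raises its zero and so lowers $x^*$. A change that raises \eqref{eq:scaled} does the opposite.

The integral is positive, so $z>\alpha$, and raising $p$ lowers \eqref{eq:scaled}. The other parameters enter only through the term $-Q$, where
\[
Q=(1-p)\alpha+pM\beta,\qquad M=\int_{-1}^{-z}|x|f(x)\,dx\in(0,m].
\]
Thus $x^*$ moves in the direction opposite to $Q$.
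\begin{itemize}
\item Raising $\gamma_G$ raises $L_G$ alone. So $\alpha$ rises and $\beta$ is unchanged.
\item Raising $\gamma_B$ lowers $L_B$ alone. So $\beta$ falls, and $\alpha$ falls because $X>\sigma L_G$.
\item Raising $X$ leaves $L_G+L_B$ unchanged, lowers $L_B$, and raises $X+\sigma L_B$ at the rate $1-\sigma>0$. So $\alpha$ and $\beta$ both fall.
\item Both ratios depend on $(X,y)$ only through $X/y$. So raising $y$ raises both.
\item Raising $\kappa$ weakly lowers $\sigma$ and weakly raises $\sigma+\kappa=\tau+(1-\tau)\kappa$. So $\beta$ rises and $\alpha$ does not fall.
\item Raising $\tau$ raises $\sigma$ alone. Using $X>L_B$ and $M\le m$,
\begin{align*}
(X+\sigma L_B)^2\frac{\partial Q}{\partial\sigma}
&=(1-p)m(L_G+L_B)(X-\kappa L_B)-pM\kappa L_B^2\\
&>mL_B^2\bigl((1-p)(1-\kappa)-p\kappa\bigr)=mL_B^2(1-p-\kappa).
\end{align*}
So $Q$ rises if $\kappa\le1-p$. \hfill$\square$
\end{itemize}

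\subsection{Proof of Proposition \ref{prop:effort}}

Let $s^*$ be the zero of $\Pi$ at $p=p^*$. Effort is private, so a deviation leaves $s^*$ unchanged. Relative to the disclosure payoff, the manager expects $E[\max\{\rho-s^*,0\}]$ if he becomes informed. If he does not, he expects $E[\rho]-s^*=-\kappa E[\ell]-(s^*+C)$. His first-order condition is therefore
\[
c'(p^*)=\kappa E[\ell]+(s^*+C)+E[\max\{\rho-s^*,0\}].
\]
The second term is nonnegative by \eqref{eq:profit} and $\Pi(s^*)=0$. The third is positive because $F(x^*)>0$. By \eqref{eq:fb}, $c'(p^*)>c'(p^{FB})$, and convexity gives $p^*>p^{FB}$. \hfill$\square$

\end{document}
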